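# The Sharp Sampling Threshold for Perfect Clustering of Sub-Sampled Nodes in a Sparse Two-Community Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community detection in a very large network often begins by clustering a sample of its nodes. Using two-to-infinity norm bounds, Pensky gave conditions under which $m$ sampled nodes of a Stochastic Block Model are clustered perfectly from an $m\times(n-m)$ block of the adjacency matrix. We determine how many entries of the matrix this task requires. We assume independent labels, known parameters, edge density $\rho=n^{-\alpha+o(1)}$ and $m=n^{\beta+o(1)}$, where $0<\beta<\alpha<1$. For two equally likely communities with connection probabilities $\rho(1\pm\theta)$, where $0<|\theta|<1$ is fixed, every design chosen in advance needs at least of order $\rho^{-2}\log n$ entries. Adaptive designs need polynomially fewer. If $\chi=(\alpha-\beta)/(2-2\alpha)$ is not an integer, their sharp threshold is

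$$\rho^{-3/2}\sqrt{m\log m\Big/\Big(\vartheta\log\tfrac{1+\vartheta}{1-\vartheta}\Big)},\qquad \vartheta=|\theta|^{2\lceil\chi\rceil+1}.$$

The constant therefore jumps along infinitely many lines in the $(\alpha,\beta)$ plane. The threshold is attained in a bounded number of rounds, and the lower bound allows arbitrary adaptivity. A budget of the same order suffices for any fixed nonsingular block matrix.

## I. Introduction

### A. The problem and an overview of the results

When a network is too large to be processed as a whole, one can cluster a sample of nodes first and then extend the result [2], [3]. It is therefore useful to know how much of the network must be examined to cluster the sample without error.

Let $A$ be the adjacency matrix of a Stochastic Block Model (SBM) on $n$ nodes, with edge density $\rho\asymp n^{-\alpha}$. Let $\mathcal S$ be a sample of $m\asymp n^\beta$ nodes. The square block $A_{\mathcal S,\mathcal S}$ is useless for $\beta<\alpha$, since most of its rows vanish. Pensky [1, Section V-C] uses the rectangular block $A_{\mathcal S,\mathcal S^c}$ instead. Her two-to-infinity version of the Davis–Kahan theorem yields perfect clustering of $\mathcal S$ when $\alpha<3/4$ and $\beta>\max(2\alpha-1,5\alpha-3)$. She also compares the costs of the two blocks and finds that the rectangular one brings no computational saving.

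This comparison raises the question of how much any choice of entries could save. We answer it in the following setting.

**Assumption A1.** The labels $\sigma_1,\dots,\sigma_n$ are independent and take $r$ values with fixed probabilities $\pi_1,\dots,\pi_r>0$. Given the labels, the entries $A_{ab}$, $a<b$, are independent Bernoulli variables with means $\rho Q_0(\sigma_a,\sigma_b)$. Here $Q_0$ is a fixed, symmetric, nonsingular matrix with nonnegative entries. The parameters are known, $\mathcal S=\{1,\dots,m\}$, and

$$\rho=n^{-\alpha+o(1)},\qquad m=n^{\beta+o(1)},\qquad 0<\beta<\alpha<1.$$

**Assumption A2.** Assumption A1 holds, the labels are uniform on $\{-1,1\}$, and $Q_0(\sigma,\sigma')=1+\theta\sigma\sigma'$ with $0<|\theta|<1$.

The nodes are exchangeable, so fixing $\mathcal S$ is equivalent to sampling it uniformly.

A *design with budget $T$* reads at most $T$ entries of $A$ and returns an estimate $\hat z$ of $z=(\sigma_v)_{v\in\mathcal S}$. It is *fixed* if the entries are chosen in advance. It is *adaptive* if each choice may depend on the values already read. Clustering is *perfect* if $\hat z=z$ up to a renaming of the communities.

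For $\tau\ge0$, which corresponds to the error probability $n^{-\tau}$ used in [1], define

$$\chi=\frac{\alpha-\beta}{2(1-\alpha)},\qquad t=\lceil\chi\rceil,\qquad \vartheta=|\theta|^{2t+1},\qquad J=\vartheta\log\frac{1+\vartheta}{1-\vartheta},$$

$$L=\log m+\tau\log n,\qquad T^*=\rho^{-3/2}\sqrt{mL/J}.\tag{1}$$

Our results are as follows.

1. Under A2, fixed designs of any shape need at least of order $\rho^{-2}\log n$ entries (Theorem 1).
2. Under A1, an adaptive design succeeds with $O(\rho^{-3/2}\sqrt{m\log n})$ entries (Theorem 2). This is smaller by a factor $n^{(\alpha-\beta)/2+o(1)}$.
3. Under A2, for noninteger $\chi$ and either sign of $\theta$, the sharp threshold for adaptive designs is $T^*$ (Theorems 3 and 4). The lower bound, Theorem 4, is the main result.

Section II treats fixed designs. Sections III and IV give the upper and lower bounds for adaptive designs. Section V discusses earlier work, and Section VI contains the proofs.

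### B. Notations

Constants $c,C$, and those implicit in $O(\cdot)$, may depend on the fixed parameters but not on $n$. An event has *overwhelming probability* if its complement has probability $O(n^{-c})$ for every $c$. We write $Y(N,N')$ for the number of edges between disjoint sets of nodes $N$ and $N'$.

Under A2, $\mathbb P_z$ is the law given $z$, and $z^v$ is $z$ with coordinate $v$ reversed. The largest change in a function $f$ caused by changing only coordinate $i$ is $\operatorname{osc}_i f$.

## II. Sub-sampling with a fixed design

The square and rectangular blocks are both fixed designs. The first result applies to all such designs.

**Theorem 1.** *Under A2, a fixed design with budget $T$ clusters $\mathcal S$ perfectly with probability at most $C\rho^2T/\log n+o(1)$.*

In particular, no estimator based on $A_{\mathcal S,\mathcal S^c}$ succeeds when $\beta<2\alpha-1$. The order in Theorem 1 is attained by the method of [4], applied to a rectangular block with $\lceil1/\rho\rceil$ rows that include $\mathcal S$. Any further saving in order must therefore come from adaptivity.

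## III. Adaptive sub-sampling: upper bounds

We replace each sampled node by a set of nodes whose labels are correlated with its own, and then count edges between these sets. Finding $k$ such nodes costs about $k/\rho$ entries. Reading all pairs among them costs at most $k^2$ entries, which is negligible when $\rho k\to0$.

> **Algorithm 1: Snowball sampling**
>
> **Input:** a set $\mathcal S'\subseteq\mathcal S$, a number of generations $j$, and a size $D$.
>
> Set $d=D^{1/j}$ and $N_v^0=\{v\}$ for $v\in\mathcal S'$. For $i=1,\dots,j$:
>
> 1. Take a pool $W_i$ of $\lceil d/\rho\rceil$ previously unused nodes outside $\mathcal S$.
> 2. Read all entries between $W_i$ and $N^{i-1}=\bigcup_vN_v^{i-1}$.
> 3. Put $u\in W_i$ in $N_v^i$ if it has exactly one neighbor in $N^{i-1}$ and that neighbor is in $N_v^{i-1}$.
>
> **Output:** the disjoint sets $N_v=N_v^j$.

**Theorem 2.** *Under A1, for every $\tau>0$, there is an adaptive design with budget $C\rho^{-3/2}\sqrt{m\log n}$ and a bounded number of rounds that, for large $n$, clusters $\mathcal S$ perfectly with probability at least $1-n^{-\tau}$.*

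To obtain the best constant, we use as few generations as possible and postpone doubtful decisions.

> **Algorithm 2: Clustering two communities**
>
> **Input:** $\varepsilon>0$ and a small $\xi>0$.
>
> Set $k=(1+\varepsilon/2)\rho T^*$, $D=k/m$, $\Lambda=\rho kD$ and $t'=\lceil1/(1-\alpha)\rceil$.
>
> 1. Run Algorithm 1 with $(\mathcal S,t,D)$ to obtain the sets $N_v$. Run it with $(\{1\},t',\xi k)$ to obtain a reference set $N_0$. Read all entries between these sets.
> 2. Set $\tilde z_v=\operatorname{sign}\big[\theta^{t+t'+1}(Y(N_v,N_0)-\xi\Lambda)\big]$.
> 3. Compute $Z_v=\operatorname{sign}(\theta)\sum_{w\in\mathcal S\setminus\{v\}}\tilde z_wY(N_v,N_w)$. If $|Z_v|\ge(1-\xi)\vartheta\Lambda$, set $\hat z_v=\operatorname{sign}Z_v$.
> 4. For the undecided nodes, run Algorithm 1 with $t$ generations and size $D\sqrt{\log n}$. Read the entries between the new sets and $N_0$. Obtain $\hat z_v$ as in Step 2, with $\Lambda\sqrt{\log n}$ in place of $\Lambda$.

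**Theorem 3.** *Let A2 hold, let $\chi$ be noninteger, and fix $\tau\ge0$ and $\varepsilon>0$. For sufficiently small $\xi$, Algorithm 2, halted if it exhausts the budget $(1+\varepsilon)T^*$, clusters $\mathcal S$ perfectly with probability $1-o(n^{-\tau})$.*

## IV. Adaptive sub-sampling: the lower bound

A general design has many options that Algorithm 2 does not use. It can learn the labels of auxiliary nodes and grow sets from them. It can also exploit zero entries, or concentrate on one community. None of these improves the constant.

**Theorem 4.** *Let A2 hold, and fix $\tau\ge0$ and $\varepsilon\in(0,1)$. Consider any adaptive, possibly randomized, design with budget $(1-\varepsilon)T^*$.*

*(a) If $\tau=0$, its probability of perfect clustering tends to zero.*

*(b) If $\tau>0$, its error probability exceeds $n^{-\tau}$ for all large $n$.*

**Remark 1 (The jumps of the constant).** Each sampled node needs a set of size $n^{(\alpha-\beta)/2+o(1)}$, but a node has only $n^{1-\alpha+o(1)}$ neighbors. Hence $t$ generations are required. Two sampled nodes are then compared through paths of length $2t+1$, which explains $\vartheta$. For $\alpha=0.8$ and $\theta=1/2$, the factor $J^{-1/2}$ is about $5.6$ when $0.4<\beta<0.8$, and about $22.6$ when $0<\beta<0.4$.

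**Remark 2 (Scope).** For integer $\chi$, Theorems 2 and 4 determine only the order of the budget. The lower bounds concern model A2, in which degrees carry no information about labels. Other block matrices can be easier. Cost is always measured in entries of $A$; access through adjacency lists is a different model.

## V. Comparison with earlier work

Proposition 4 of [1] uses $n^{1+\beta+o(1)}$ entries. It allows a growing number of communities and does not require the connection probabilities to be known. Under A1, Theorem 2 reduces the number of entries to $n^{(3\alpha+\beta)/2+o(1)}$ and covers all $0<\beta<\alpha<1$. Model A2 satisfies the conditioning assumption of [1], and its balance assumption with overwhelming probability. Theorem 4 thus shows that this exponent cannot be lowered over that class of models.

For rectangular blocks, perfect clustering was also studied by Cai et al. [5] and by Ndaoud, Sigalla and Tsybakov [4]. The latter prove the sufficient condition used in Section II and show that it is necessary for a particular oracle procedure. Theorem 1 covers every estimator and every fixed pattern of entries.

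Yun and Proutière [6], [7] study adaptive sampling of pairs when all nodes must be clustered. Basu et al. [8] study exact recovery of all labels from a noisy neighborhood oracle, and also devote a second stage to uncertain nodes. Giraud et al. [9] seek pairs within the same community, and prove that regret is linear up to order $\rho^{-2}$ queries. Our threshold lies polynomially below that scale. To our knowledge, neither its order nor its constant was known.

Several ingredients come from earlier work. The scale $\rho^{-3/2}$ is the cost of finding a triangle in the subgraph query problem of Conlon et al. [10]. Snowball sampling is classical [11]. Counting edges between neighborhoods is the basis of the sphere comparison method of Abbe and Sandon [12]. Improving an error exponent by postponing decisions goes back to sequential testing and erasure decoding [13].

The lower bound uses the copying description of labels on a tree [14] and Dobrushin's comparison theorem [15]. The new step is a way of revealing side information that keeps the explored graph a forest of small trees while disclosing almost nothing about $z$.

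## VI. Proofs

In both lower bounds we may assume that the design is deterministic, by fixing the best value of its random seed.

### A. Proofs of statements in Section II

A *record* consists of entries read by a design, possibly with side information.

**Lemma 1.** *Let A2 hold and $m\ge3$. Suppose that the laws of a record under the different $\mathbb P_z$ have the same support. Let $\ell_v$ be its log-likelihood ratio for $z$ against $z^v$. Let $\mathcal G$ be an event determined by the record, on which the record determines $\hat z$. Then, for all $x$,*

$$\frac1m\sum_v\mathbb P(\mathcal G,\ \hat z=\pm z,\ \ell_v\le x)\le\frac{e^x}{m}\,\mathbb P(\hat z\ne\pm z).$$

**Proof.** A change of measure gives $\mathbb P_z(\mathcal G,\hat z=\pm z,\ell_v\le x)\le e^x\,\mathbb P_{z^v}(\hat z=\pm z)$. Averaged over $z$, the right side equals $e^x\,\mathbb P(\hat z=\pm z^v)$. These $m$ events are disjoint, and each implies an error. ∎

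**Proof of Theorem 1.** Generate $A$ in two stages. First, each pair is *active* with probability $2\rho$, independently of everything else. Then an active pair is an edge with probability $(1+\theta\sigma_a\sigma_b)/2$. Reveal which pairs of the design are active.

Let $d_v$ count the active design pairs $\{v,u\}$ such that $u\in\mathcal S$ or $u$ belongs to another active design pair. Any other active design pair at $v$ contributes the factor $1/2$ to the likelihood after averaging over $\sigma_u$. Therefore

$$\ell_v\le d_v\log\frac{1+|\theta|}{1-|\theta|},\qquad \mathbb E d_v\le2\rho m+8\rho^2T.$$

Lemma 1 with $x=\frac12\log m$, together with Markov's inequality, bounds the probability of success by $m^{-1/2}+C(\rho m+\rho^2T)/\log m$. Since $\rho m\to0$, the theorem follows. ∎

### B. Proofs of statements in Section III

Write $M=Q_0\operatorname{diag}(\pi_1,\dots,\pi_r)$.

**Lemma 2.** *Let A1 hold and let $j$ be fixed. Suppose that $n^c\le D^{1/j}\le n^{1-c}\rho$ and $|\mathcal S'|D\rho\le n^{-c}$ for some $c>0$. Conditionally on $z$ and on earlier rounds, with overwhelming probability, every $N_v$ has $D[M^j(z_v,l)+o(1)]$ nodes of each community $l$, and Algorithm 1 reads $O(|\mathcal S'|D/\rho)$ entries. Under A2, it reads $(1+o(1))|\mathcal S'|D/\rho$ entries.*

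**Proof.** The pools have size $o(n)$, so unused nodes are available. Proceed by induction on $i$, conditioning on earlier generations and their labels. The nodes of $W_i$ then behave independently. Since $\rho|N^{i-1}|\to0$,

$$\mathbb P(u\in N_v^i,\ \sigma_u=l)=(1+o(1))\rho\pi_l\sum_{a\in N_v^{i-1}}Q_0(\sigma_a,l)=\rho d^{i-1}[M^i(z_v,l)+o(1)].$$

The corresponding binomial count has mean $d^i[M^i(z_v,l)+o(1)]$. By Bernstein's inequality, it deviates from its mean by more than $d^{2i/3}$ with probability at most $2\exp(-cd^{1/3})$. A union bound completes the induction.

Round $i$ reads $|N^{i-1}||W_i|$ entries, and the last round dominates. Under A2 the rows of $M$ sum to one, which gives the last claim. ∎

Algorithm 1 never reads an entry between two output sets. Let $N,N'$ be output sets grown from $v,w$ with parameters $(j,D)$ and $(j',D')$. Given all labels and the snowball rounds, $Y(N,N')$ is a sum of independent Bernoulli variables. On the event of Lemma 2, its mean is

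$$\rho DD'\big[(M^jQ_0(M^{j'})^T)(z_v,z_w)+o(1)\big].\tag{2}$$

Under A2, the bracket equals $1+\theta^{j+j'+1}z_vz_w+o(1)$. Counts for different pairs of sets are conditionally independent.

**Proof of Theorem 2.** Set $k=C_0\sqrt{m\log n/\rho}$, $D=k/m$, $j=\lceil1/(1-\alpha)\rceil$ and $h=\lceil\log^2n\rceil$. Run Algorithm 1 with $(\mathcal S,j,D)$ and with $(\{1,\dots,h\},j,k/h)$. Call the outputs of the second run reference sets, and read all entries between output sets. Lemma 2 applies, and the cost is $O(k/\rho+k^2)=O(k/\rho)$. We halt if this budget is exceeded.

The matrix $G=M^jQ_0(M^j)^T$ is nonsingular, so its rows are separated by some $\Delta>0$ in the maximum norm. With overwhelming probability, each community $l$ contains at least $\pi_lh/2$ of the first $h$ nodes. Also, $\rho(k/h)^2\ge n^{\beta/2}$. By (2) and Bernstein's inequality, with overwhelming probability all normalized counts between reference sets equal $G(z_v,z_w)+o(1)$.

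Two of the first $h$ nodes therefore share a community exactly when their normalized counts against every third reference set differ by less than $\Delta/2$. This recovers their partition. It also estimates $G$ within $o(1)$, in the resulting order of communities.

For $v\in\mathcal S$, count the edges from $N_v$ to all reference sets of community $l$. After normalization, this count is within $\Delta/4$ of $G(z_v,l)$, except with probability $2\exp(-c\rho kD)=2n^{-cC_0^2}$. Assign $v$ to the nearest estimated row of $G$. A union bound proves the theorem for large $C_0$. ∎

**Proof of Theorem 3.** Choose $\xi$ so that

$$(1+\xi)(1+\varepsilon/2)<1+\varepsilon,\qquad(1-\xi)(1+\varepsilon/2)^2>1.$$

We have $D=n^{\chi(1-\alpha)+o(1)}$ and $t>\chi$, so Lemma 2 applies to every run of Algorithm 1. Assume by symmetry that $z_1=1$. With overwhelming probability, both communities have $(1/2+o(1))m$ nodes in $\mathcal S$.

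Since $\Lambda\asymp\log n$, formula (2) shows that the $\tilde z_v$ are wrong independently, each with probability at most $n^{-c}$. With overwhelming probability, at most $m/\log n$ of them are wrong.

Condition also on $\tilde z$. Then $z_vZ_v=X_+-X_-$, where $X_\pm$ are independent Bernoulli sums with means $\Lambda(1\pm\vartheta+o(1))/2$. For $e^\lambda=(1+\vartheta)/(1-\vartheta)$,

$$\log\mathbb E e^{\lambda(X_--X_+)}\le(e^\lambda-1)\mathbb EX_-+(e^{-\lambda}-1)\mathbb EX_+=o(\Lambda).$$

The probability of any wrong decision in Step 3 is thus at most

$$m\exp\{-(1-\xi-o(1))\Lambda J\}=o(n^{-\tau}),$$

because $\Lambda J=(1+\varepsilon/2)^2L$.

Next, split $Z_v$ into its sums over $w<v$ and $w>v$. If $v$ is undecided, one of the two deviates from its mean by at least $\xi\vartheta\Lambda/3$. This has probability at most $n^{-c}$. Each of the two families of sums is independent over $v$. Hence, with overwhelming probability, at most $m/\log n$ nodes are undecided.

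Step 4 then costs $o(k/\rho)$, and its error probability is at most $m\exp(-c\log^{3/2}n)$. The total cost is $(1+\xi+o(1))k/\rho<(1+\varepsilon)T^*$. ∎

### C. Proofs of statements in Section IV

**Proof of Theorem 4.** Put

$$T=(1-\varepsilon)T^*,\qquad k=\rho T,\qquad\eta=1/\log n,\qquad s=\eta/(\rho k).$$

Then

$$\rho k^2=(1-\varepsilon)^2mL/J,\qquad\rho k=n^{-(\alpha-\beta)/2+o(1)}.\tag{3}$$

In particular, $s\to\infty$, $s=o(k)$ and $m=o(k)$.

**Step 1: An enlarged record.** We insert messages between the readings; the design ignores them. Let $E_0$ be the set of pairs read as zero, and let $q_a$ be the number of these pairs that contain $a$. The record determines three further objects.

- The set $V$ of *listed* nodes consists of $\mathcal S$, the endpoints of edges found, and all nodes with $q_a\ge1/(4\rho)$.
- A set $R\subseteq V$ consists of *frozen* nodes. Each has a formula for its label, of the form $z_v$, $-z_v$, $1$ or $-1$. Initially $R=\mathcal S$, and node $v$ has formula $z_v$.
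- The set $F$ consists of the edges found, except those deleted by messages.

Let $\nu_z$ be the law on $\{-1,1\}^V$ under which frozen labels follow their formulas and the other labels have probability proportional to $\prod_{ab\in F}(1+\theta\sigma_a\sigma_b)$. We maintain the identity

$$\mathbb P_z(\sigma\mid\text{record})\propto\nu_z(\sigma_V)\exp\Big(-\gamma\sum_{ab\in E_0}\sigma_a\sigma_b\Big),\qquad\tanh\gamma=\frac{\rho\theta}{1-\rho}.\tag{4}$$

Reading an entry preserves (4), by Bayes' rule.

A message is based on a decomposition $\nu_z=\sum_ip_i\nu_{i,z}$ whose weights do not depend on $z$. Given $\sigma$, we draw $i$ with probability $p_i\nu_{i,z}(\sigma_V)/\nu_z(\sigma_V)$ and append it to the record. Then (4) holds with $\nu_{i,z}$ in place of $\nu_z$. The law of the unread entries given $\sigma$ is unchanged.

A *block* is a connected component of the graph induced by $F$ on $V\setminus R$. Its *weight* is the sum of $w_a=1+\rho q_a$ over its nodes. We use messages to ensure the following before each reading:

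$$\text{every block is a tree of weight at most }s,\text{ with at most one edge of }F\text{ to }R.\tag{5}$$

There are two types of message.

*Bridge message.* Suppose that a tree block has two edges to $R$. They are the ends of a path $x,u,\dots,x'$ through the block, with $x,x'\in R$. Let $j\ge1$ be the length of its part from $u$ to $x'$. Set

$$\phi=|\theta|,\qquad\psi=|\theta|^j,\qquad\zeta=\operatorname{sign}(\theta)\sigma_x,\qquad\zeta'=\operatorname{sign}(\theta)^j\sigma_{x'}.$$

The mean of $\sigma_u$ under $\nu_z$ is

$$\frac{\phi\zeta+\psi\zeta'}{1+\phi\psi\zeta\zeta'}=p_0\,\psi\zeta'+p_1\zeta+p_2\zeta',\tag{6}$$

where

$$p_0=\frac{1-\phi}{1+\phi\psi},\qquad p_1=\frac{\phi(1-\psi^2)}{1-\phi^2\psi^2},\qquad p_2=\frac{\phi\psi(1-\phi)(1+\psi)}{1-\phi^2\psi^2}.$$

These weights are nonnegative and sum to one. The means $\psi\zeta'$, $\zeta$ and $\zeta'$ result, respectively, from deleting the edge $xu$, freezing $u$ at $\zeta$, and freezing $u$ at $\zeta'$. None of these operations changes the law of the other labels given $\sigma_u$. Hence (6) is a decomposition of $\nu_z$.

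If a block with two edges to $R$ remains, repeat the operation on it. The whole sequence forms one message. Since $p_0\ge(1-|\theta|)/2$, it freezes $O(1)$ nodes on average under the mixture weights.

*Splitting message.* Suppose that a tree block has at most one edge to $R$ and weight above $s$. Choose a node $u$ whose removal leaves pieces of at most half that weight. If the block is attached to $x\in R$, at distance $j$ from $u$, freeze $u$ at $\operatorname{sign}(\theta)^j\sigma_x$ with weight $|\theta|^j$, and at each of $\pm1$ with weight $(1-|\theta|^j)/2$. If the block is unattached, use $\pm1$ with equal weights. This preserves the mean of $\sigma_u$, so it decomposes $\nu_z$. At most one piece now has two edges to $R$. Apply the bridge operations to it, as part of the same message.

If $\theta>0$, neither message ever creates a formula $-z_v$.

Call an entry *inner* if both its endpoints were listed before it was read. Stop the record as soon as one of the following occurs:

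- more than $(1+\eta)k$ edges have been found;
- more than $200\rho k^2$ inner edges have been found;
- an edge is found between two nodes of one block.

Otherwise, after each reading, send a bridge message if one is needed, and then splitting messages until (5) holds. Before stopping, all blocks have weight at most $3s$, and $|V|\le m+2(1+\eta)k+8k\le12k$. Let $\mathcal G$ be the event that the record is never stopped.

**Step 2: The information in one item.** Under (5), say that $v\in\mathcal S$ *owns* a node if that node, or the frozen node to which its block is attached, has formula $\pm z_v$. Each node has at most one owner.

Let $\mu_a$ be the mean of $\sigma_a$ under $\nu_z$. It is zero in an unattached block. At depth $j$ below a frozen node $x$, it equals $\theta^j\sigma_x$. Define

$$K(x)=(1+x)\log\frac{1+x}{1-x}-2x.$$

This function is convex and nonnegative on $(-1,1)$, with $K(0)=0$.

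Given the current record, let $\delta_v$ be the Kullback–Leibler divergence between the laws of the next item under $\mathbb P_z$ and $\mathbb P_{z^v}$. The following lemma is proved in Section VI-D.

**Lemma 3.** *Before stopping, the following hold uniformly in $z$ and the record.*

*(a) A message takes the value $i$ with probability $p_i(1+O(\eta))$, and $\sum_v\delta_v=O(\eta^2)$.*

*(b) An entry that is not inner equals one with probability $\rho(1+O(\rho k))$, and $\sum_v\delta_v=O(\rho^3k^2)$.*

*(c) For an inner entry $\{a,b\}$,*

$$\delta_v\le\rho K(\theta\mu_a\mu_b)\,\mathbf 1\{v\text{ owns }a\text{ or }b\}+r_v,$$

*where $r_v\ge0$ and $\sum_vr_v=O(\rho\eta)$.*

**Step 3: Counting.** We first show that $\mathbb P(\mathcal G)\to1$. At most $72k^2$ inner entries are read, and each equals one with conditional probability at most $2\rho$. Together with Lemma 3(b), binomial domination shows that the first two stopping conditions have probability $o(1)$.

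An edge that is not inner brings $O(s)$ new pairs into a common block. An inner edge brings at most $s^2$. Thus only $O(ks+\rho k^2s^2)=O(ks)$ pairs ever share a block, and the third condition has probability $O(\rho ks)=O(\eta)$.

To count splitting messages, consider the sum over blocks of $(\text{weight}-s/2)_+$. Each splitting decreases it by at least $s/2$, and bridge messages do not increase it. Added weight increases it by $O(k)$ in total, and mergers through inner edges by $O(\rho k^2s)=O(k)$. Therefore the total number of messages is

$$O(k/s+\rho k^2)=O(\rho k^2/\eta).\tag{7}$$

By Lemma 3(a), each message freezes $O(1)$ nodes in conditional expectation. By (3), (7) and Markov's inequality, the final set $R$ has at most $m\log^3n$ nodes with probability tending to one.

Call a node *exceptional* if its distance in the network from the final $R$ is less than $t$. With overwhelming probability all degrees are at most $2n\rho$. Since $t-1<\chi$ and $k=n^{\beta+\chi(1-\alpha)+o(1)}$, the number of exceptional nodes is, with probability tending to one, at most

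$$t\,m\log^3n\,(2n\rho)^{t-1}=o(k).\tag{8}$$

Set $y_a=\mu_a/|\theta|^t$. If $a$ is not exceptional, then $|y_a|\le1$ whenever (5) holds. In all cases $|y_a|\le|\theta|^{-t}$.

Let $B$ be the growing set of nodes that have been frozen or have belonged to an attached block. Each is connected to the final $R$ by edges that were found. Hence, on $\mathcal G$,

$$|B|\le|R|+(1+\eta)k=(1+o_{\mathbb P}(1))k.\tag{9}$$

**Step 4: The total information.** Let $\mathcal I_v$ be the sum of $\delta_v$ over the stopped record. For $\epsilon=\pm1$, put $\mathcal I^\epsilon=\sum_{v:z_v=\epsilon}\mathcal I_v$. We claim that

$$\min(\mathcal I^+,\mathcal I^-)\le(1+o_{\mathbb P}(1))\,\rho k^2J/2.\tag{10}$$

Let $\mathcal Q$ be the set of ordered pairs whose entry was read while both nodes were in $B$. By (7), the remainder terms in Lemma 3 sum to $O(\eta\rho k^2+T\rho^3k^2)=O(\eta\rho k^2)$. Since $\mu_b=0$ for listed nodes outside $B$,

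$$\mathcal I^\epsilon\le\rho\sum_{(a,b)\in\mathcal Q}\mathbf 1\{a\text{ has an owner with label }\epsilon\}\,K(\theta\mu_a\mu_b)+O(\eta\rho k^2).\tag{11}$$

Each term is evaluated just before its entry is read. In particular, $\sum_v\mathcal I_v=O(mL)$ always.

We next remove the dependence on the reading times. Let $g$ be a fixed function that is affine in each of its two arguments, and let $y_a^*$ be the final value of $y_a$. On $\mathcal G$,

$$\sum_{\mathcal Q}g(y_a,y_b)=\sum_{\mathcal Q}g(y_a^*,y_b^*)+o_{\mathbb P}(k^2).\tag{12}$$

To prove this, add up the changes that each update of $\nu_z$ causes in the terms already present.

- Zero entries, and edges that are not inner, do not change the means of previously listed nodes.
- An inner edge and its bridge message change at most $3s$ means. Their total effect is $O(\rho k^2\cdot sk)=O(\eta k^2)$.
- A splitting changes the sum by $O(sk)$. Each $\mu_a$ is preserved on average under the weights $p_i$. By Lemma 3(a), a term with exactly one node in the block has expected change $O(\eta)$. There are $O(s^2)$ terms with both nodes in it. The expected change is therefore $O(\eta sk+s^2)$.

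Over $O(k/s)$ splittings, the expected changes sum to $O(\eta k^2+sk)$. The centered changes form a martingale with variance $O(sk^3)=o(k^4)$. This proves (12).

Put $\kappa=\log\frac{1+\vartheta}{1-\vartheta}-2\vartheta$. Then $K(\pm\vartheta)=J\pm\kappa$ and $0\le\kappa\le J$. By convexity,

$$K(\vartheta y)\le J+\kappa y,\qquad|y|\le1.\tag{13}$$

Let $B'$ consist of the nonexceptional nodes of $B$. Let $\bar y\in[-1,1]$ be the average of $y_a^*$ over $B'$, taken as zero if $B'$ is empty. By (8), pairs with an exceptional node contribute $o_{\mathbb P}(k^2)$ to all the sums considered.

*Case $\theta<0$.* Here $\theta\mu_a\mu_b=-\vartheta y_ay_b$. Take $g(y,y')=J-\kappa yy'$, which is nonnegative on $[-1,1]^2$. Apply (11), (13) and (12), and then extend the sum to $B'\times B'$. This gives

$$\mathcal I^++\mathcal I^-\le\rho|B'|^2(J-\kappa\bar y^2)+o_{\mathbb P}(\rho k^2).$$

Now (9) implies (10).

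*Case $\theta>0$.* No formula $-z_v$ occurs, so $\epsilon y_a>0$ whenever the owner of $a$ has label $\epsilon$. Take $g(y,y')=\frac12(1+y)(J+\kappa y')$, again nonnegative on $[-1,1]^2$. For $0\le y\le1$ and $|y'|\le1$, convexity and (13) give

$$K(\vartheta yy')\le yK(\vartheta y')\le g(y,y').$$

Each nonexceptional term of (11) is thus at most $g(\epsilon y_a,\epsilon y_b)$. Applying (12) and extending the sum, we obtain, for both signs,

$$\mathcal I^\epsilon\le\rho|B'|^2g(\epsilon\bar y,\epsilon\bar y)+o_{\mathbb P}(\rho k^2).$$

One of the signs has $\epsilon\bar y\le0$, and for it $g(\epsilon\bar y,\epsilon\bar y)\le J/2$. This proves (10).

**Step 5: Conclusion.** Suppose that the error probability is at most $n^{-\tau}$ along a subsequence. For $\tau=0$, this holds for every $n$.

Let $\ell_v$ be the log-likelihood ratio of the stopped record. Its increments $X$ are bounded, by Lemma 3(a) and $|\theta|<1$. Conditionally on the past, $\mathbb Ee^{-X}=1$, and hence

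$$\mathbb EX^2\le C\,\mathbb E(e^{-X}-1+X)=C\,\mathbb EX.$$

It follows that $\sum_v\mathbb E(\ell_v-\mathcal I_v)^2\le C\sum_v\mathbb E\mathcal I_v=O(mL)$.

Choose $\xi>0$ with $1-3\xi>(1-\varepsilon)^2$. Lemma 1 with $x=(1-\xi)L$, together with Chebyshev's inequality, gives

$$\frac1m\sum_v\mathbb P\big(\mathcal G,\ \hat z=\pm z,\ \mathcal I_v\le(1-2\xi)L\big)\le e^{-\xi L}+O(1/L)=o(1).$$

Outside an event of probability $o(1)$, perfect clustering therefore forces $\mathcal I_v>(1-2\xi)L$ for all but $o(m)$ nodes. Both communities contain $(1/2+o_{\mathbb P}(1))m$ sampled nodes. So perfect clustering also forces

$$\min(\mathcal I^+,\mathcal I^-)\ge(1-3\xi)mL/2.$$

By (3) and (10), this has probability $o(1)$. The probability of perfect clustering thus tends to zero. This proves (a). For $\tau>0$ it contradicts the assumed error bound, which proves (b). ∎

### D. Proof of Lemma 3

We use Dobrushin's comparison theorem [15, Theorem 8.20] in the following form. Let $\lambda,\lambda'$ be positive laws on a finite product space. Let $H_{ij}$ be the largest total variation change in the $\lambda$-conditional law of coordinate $i$ when only coordinate $j$ is changed, with $H_{ii}=0$. Let $e_i$ be the largest total variation distance between the $\lambda$- and $\lambda'$-conditional laws of coordinate $i$, given the same other coordinates. If the row sums of $H$ are at most $1/2$, then

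$$|\lambda f-\lambda'f|\le\sum_{i,j}(\operatorname{osc}_if)\,[(I-H)^{-1}]_{ij}\,e_j.\tag{14}$$

The matrix $(I-H)^{-1}$ is nonnegative and has row sums at most $2$.

*Unlisted nodes.* By (4), given $\sigma_V$, the unlisted labels form an Ising model with fields

$$h_u=-\gamma\sum_{a\in V:\,au\in E_0}\sigma_a.$$

Each unlisted node has fewer than $1/(4\rho)$ interactions, each with influence at most $|\gamma|\le2\rho$. Thus (14) applies, whatever the fields. Let $\bar\sigma_u(h)$ be the mean of $\sigma_u$ in this model. Changing $h$ to $h'$ gives $e_u\le\|h-h'\|_\infty/2$, and $\bar\sigma_u(0)=0$ by symmetry. Hence

$$|\bar\sigma_u(h)-\bar\sigma_u(h')|\le2\|h-h'\|_\infty,\qquad|\bar\sigma_u(h)|=O(\rho k).\tag{15}$$

Summing (4) over the unlisted labels shows that $\sigma_V$ has law proportional to $\nu_ze^\Phi$, where

$$\Phi(\sigma_V)=-\gamma\sum_{ab\in E_0:\,a,b\in V}\sigma_a\sigma_b+\log Z(h).$$

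Here $Z$ is the partition function of the unlisted nodes, so $\partial\log Z/\partial h_u=\bar\sigma_u$.

Let $\nabla_a$ denote the difference between the values at $\sigma_a=1$ and $\sigma_a=-1$. Flipping $a$ changes at most $q_a$ fields, each by $2|\gamma|$. Flipping $b$ changes each derivative $\bar\sigma_u$ by at most $4|\gamma|$, by (15). For distinct $a,b\in V$, it follows that

$$|\nabla_a\nabla_b\Phi|\le4|\gamma|+8\gamma^2q_a\le C\rho w_a,\qquad|\nabla_a\Phi|\le C\rho w_a|V|.\tag{16}$$

The second bound follows from the first because $\Phi$ is even, so that $\nabla_a\Phi$ is odd in the other labels.

*Blocks.* Under $\nu_z$ the blocks are independent, and the law of each depends on at most two coordinates of $z$. Represent the labels of block $i$ as a function of these coordinates and a finite random seed $\omega_i$. The seeds are independent, with laws $P_i$ that do not depend on $z$. For example, a seed can contain one sample of the labels for each value of the relevant coordinates. If a message is about to be sent, first draw its index with the mixture weights, include it in that block's seed, and draw the samples given the index.

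The actual conditional law of the labels, and of the message if there is one, is then generated by

$$\lambda_z(\omega)\propto e^{\Phi(\sigma_V(\omega,z))}\prod_iP_i(\omega_i).$$

By (16), changing the labels of one block changes $\Phi$ by $O(\rho sk)=O(\eta)$. Consequently,

$$\text{the law of any one or two seeds, given the rest, has density }1+O(\eta)\text{ relative to their }P\text{-law}.\tag{17}$$

Also by (16), changing $\ell$ labels outside a block changes the conditional law of its seed by $O(\rho s\ell)$ in total variation. The matrix $H$ for $\lambda_z$ therefore has row sums $O(\eta)$.

Let $V_v$ be the set of nodes whose formula or block depends on $z_v$. Each node lies in at most two of these sets. Let $e_i^v$ be the quantity $e_i$ for $\lambda_z$ and $\lambda_{z^v}$. If block $i$ depends on $z_v$, then $e_i^v=O(\eta)$ by (17). Otherwise $e_i^v=O(\rho s|V_v|)$. Hence $\sum_ve_i^v=O(\eta)$ for every $i$.

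The same matrix $H$ serves for all $v$. Summing (14), we obtain, for any functions $f_v$,

$$\sum_v|\lambda_zf_v-\lambda_{z^v}f_v|\le C\eta\sum_i\max_v\operatorname{osc}_if_v.\tag{18}$$

*Proof of (a).* The message is a function of one seed, so (17) gives its probabilities. By (18), the total variation distances between its laws under $z$ and $z^v$ sum to $O(\eta)$. All its log-likelihood ratios are $O(\eta)$. The inequality

$$\operatorname{KL}(p\,\|\,p')\le\sum_i(p_i-p_i')\log(p_i/p_i'),$$

valid for any two positive laws, now gives $\sum_v\delta_v=O(\eta^2)$.

*Proof of (b).* Any entry $\{a,b\}$ equals one with probability $\rho(1+\theta c(z))$, where $c(z)=\mathbb E_z(\sigma_a\sigma_b\mid\text{record})$. Since $|\theta|<1$,

$$\delta_v\le C\rho\,(c(z)-c(z^v))^2.\tag{19}$$

Suppose that $b$ is unlisted. If $a$ is also unlisted, treat it for this calculation as a listed singleton block. Then $c(z)$ is the conditional mean of $f(\sigma_V)=\sigma_a\bar\sigma_b(h)$. By (15), both $|f|$ and $\sum_{u\in V}\operatorname{osc}_uf$ are $O(\rho k)$. The first bound gives the stated edge probability.

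Replacing $z$ by $z^v$ changes the law of the seeds and the map from seeds to labels. By (18), the effects of the first change sum to $O(\eta\rho k)$ over $v$. The second has effect at most $\sum_{u\in V_v}\operatorname{osc}_uf$. Thus $\sum_v|c(z)-c(z^v)|=O(\rho k)$, and (19) proves (b).

*Proof of (c).* If $v$ owns neither endpoint, then $\sigma_a\sigma_b$ is the same function of at most two seeds under $z$ and $z^v$. By (18) and (19), these nodes $v$ contribute $O(\rho\eta^2)$ in total.

There are at most two other nodes $v$. By (17), $c(z')=\nu_{z'}(\sigma_a\sigma_b)+O(\eta)$ for every $z'$. If $v$ owns both endpoints, reversing $z_v$ leaves $\nu_z(\sigma_a\sigma_b)$ unchanged, and $\delta_v=O(\rho\eta^2)$.

If $v$ owns exactly one endpoint, then $\nu_z(\sigma_a\sigma_b)=\mu_a\mu_b$, and reversing $z_v$ changes its sign. The two edge probabilities are $\rho(1\pm\theta\mu_a\mu_b+O(\eta))$. Their Bernoulli divergence is

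$$\rho K(\theta\mu_a\mu_b)+O(\rho\eta+\rho^2).$$

Since $\rho\le\eta$ for large $n$, this proves (c). ∎
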